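\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\aR}{\widetilde{R}}
\newcommand{\aQ}{\widetilde{Q}}
\newcommand{\aSR}{\widetilde{SR}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\degen}{\unrhd}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}

\title{The Laser Method Beyond Tight Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hashing step of the laser method needs a tight support: the three indices of every component must satisfy a linear equation. We study two ways of weakening this requirement.

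First, we replace the equation by an order. For every oblique tensor, over every field, we show that the asymptotic subrank is at least the asymptotic slice rank raised to the power $2\sqrt2-2>0.828$. The best exponent previously available, to our knowledge, was $2/3$. The proof gives a laser method for oblique partitions with arbitrary components.

Second, we keep only the condition that every two retained components are independent. Over every infinite field, we construct a tensor of rank $n^{3+o(1)}$ that contains $n$ pairwise independent $n\times n$ matrix products. This is the optimal cost of $n^{2+o(1)}$ per product. It follows that the asymptotic sum inequality holds without any hash loss for all pairwise independent families of matrix products if and only if $\omega=2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The laser method turns a sum of overlapping tensors into a direct sum. It was introduced by Strassen~\cite{Str87}, and Coppersmith and Winograd~\cite{CW90} gave it the form in which it drove more than thirty years of progress on the matrix multiplication exponent $\omega$. Several later improvements came from locating waste in its hashing step. Alman and Vassilevska Williams~\cite{AV21} reduced the hash loss, which is paid for removing unwanted components. Duan, Wu and Zhou~\cite{DWZ23} discovered the combination loss and recovered part of it by letting several triples share a variable block; see also~\cite{VXXZ24,ADV25}. OpenAI has since proved $\omega\le 9/4$~\cite{Ope26}. As Li~\cite{Li26} explains, its central tool, the untwisting lemma, is again a form of asymmetric hashing.

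These arguments rely on arithmetic structure. Hashing applies when the block support is \emph{tight}, that is, when the blocks can be given integer names so that all components satisfy $a+b+c=0$. For tight tensors, Strassen~\cite{Str91} proved that the asymptotic subrank $\aQ$ meets an entropy upper bound, which is now known to be the asymptotic slice rank $\aSR$~\cite{TS16,CVZ23}. He developed his upper bounds for the wider class of \emph{oblique} tensors, whose support is an antichain; see~\cite{CGLVW21} for a comparison of the two classes. As far as we know, it is open whether $\aQ=\aSR$ for oblique tensors, and the best available estimate is the general one, $\aQ\ge\aSR^{\,2/3}$ (see~\cite{Str88,BCLSZ24}).

We ask how much of the laser method survives without the linear equation. Our first result says that an order recovers most of it. Call a support \emph{monotone} if the three index sets can be linearly ordered so that any two distinct triples that agree in one coordinate differ in both other coordinates, in opposite directions. Tight supports are oblique, and oblique supports are monotone. The other terms used below are defined in Section~\ref{sec:prelim}.

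\begin{theorem}\label{thm:laser}
Let $T=\sum_{e\in\Phi}T_e$ be a partitioned tensor over any field, with monotone block support $\Phi$. Let $\alpha$ be a distribution on $\Phi$ that has maximum entropy among those with the same marginals, and let $h$ be the least of its three marginal entropies. Then every spectral point $\phi$ satisfies
\[
\phi(T)\;\ge\;2^{(2\sqrt2-2)h}\prod_{e\in\Phi}\phi(T_e)^{\alpha(e)}.
\]
\end{theorem}

For tight supports, the classical laser method gives this inequality with $1$ in place of $2\sqrt2-2$.

\begin{corollary}\label{cor:subrank}
If a tensor $T$ over any field has monotone support in some bases, in particular if $T$ is oblique, then $\aQ(T)\ge\aSR(T)^{2\sqrt2-2}$.
\end{corollary}

Our second result concerns a different consequence of tightness. Select components of a tight tensor that use disjoint blocks, and zero out all other blocks. Any two of the selected components then form a direct sum, and each unwanted component takes its blocks from three different selected ones. We call such a family \emph{pairwise independent}. This is the situation in which the hash loss arises. Duan, Wu and Zhou point out that sharing blocks involves two separate tasks: making the copies disjoint, and removing the terms that connect them. We show that disjointness and pairwise independence can be obtained together at exponent~$2$.

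\begin{theorem}\label{thm:packing}
For every $n\ge2$ there is a tensor $T$ with coefficients in $\{0,1\}$ that contains $n$ pairwise independent copies of $\ang{n,n,n}$ and satisfies
\[
R(T)\le n^3\cdot 2^{O(\sqrt{\log n})}
\]
over every infinite field. The same bound holds for the asymptotic rank $\aR(T)$ over every field.
\end{theorem}

Every tensor containing such a family has rank at least $n^3$, so the exponent is optimal. The construction also limits what any further refinement of the laser method can achieve from pairwise independence alone. Call $\gamma\ge0$ a \emph{valid loss exponent} if there is a constant $C$ such that
\begin{equation}\label{eq:loss}
\aR(T)\;\ge\;\frac{K\,n^{\omega}}{C\,D^{\gamma}}
\end{equation}
whenever $T$ consists of $K$ pairwise independent copies of $\ang{n,n,n}$ and at most $DK$ other components, with $D\ge1$. The random deletion argument of~\cite{AV21} shows that $1/2$ is valid.

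\begin{corollary}\label{cor:loss}
Over any field, every valid loss exponent is at least $(\omega-2)/2$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\omega=2$;
\item[(b)] $0$ is a valid loss exponent;
\item[(c)] $\aR(T)\ge\sum_e(a_eb_ec_e)^{\omega/3}$ whenever $T$ contains pairwise independent components $\ang{a_e,b_e,c_e}$.
\end{enumerate}
\end{corollary}

Unlike a barrier for a prescribed kind of analysis, such as that of Ambainis, Filmus and Le Gall~\cite{AFL15}, this is a statement about the inequality itself. It therefore applies to proofs that use arbitrary degenerations or catalysts.

Both results stop short of a full answer. We do not prove $\aQ=\aSR$ for oblique tensors. The block support in Theorem~\ref{thm:packing} is only guaranteed to be pairwise independent, so we do not show that hash loss is necessary for tight partitions. We obtain no new bound on $\omega$.

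\subsection{Organization of this Paper}

Section~\ref{sec:overview} describes the ideas and their sources, and Section~\ref{sec:prelim} collects definitions and the known results that we use. Section~\ref{sec:separated} bounds the value of tensors in which every component has a private Z-block. Section~\ref{sec:hashing} gives two ways of producing such tensors. They are combined in Section~\ref{sec:laser} to prove Theorem~\ref{thm:laser} and Corollary~\ref{cor:subrank}. Section~\ref{sec:packing} proves Theorem~\ref{thm:packing} and Corollary~\ref{cor:loss}.

\section{Technical Overview}\label{sec:overview}

\subsection{Hashing Without a Linear Equation}

\paragraph{A weaker goal.}
Symmetric hashing gives each retained triple three private blocks. The asymmetric hashing of~\cite{DWZ23} gives it two. We ask for only one: each triple receives its own Z-block, while X- and Y-blocks may be shared. The triples then form the edges of a bipartite graph. Two applications of the untwisting lemma show that such a tensor is worth about as much as a disjoint union of complete bipartite graphs with the same degrees, or more. It remains to obtain the private Z-blocks cheaply.

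\paragraph{Random hashing.}
One option is to tensor with an inner product between X and Z, and to use its index as a random hash of the X-block. A copy of a Z-block then sees only the triples with one hash value. The cost is governed by the number of triples per Z-block, so this works well for sparse supports.

\paragraph{Hashing by order.}
The second option gives X and Z a common index $\sigma$, and Y and Z a common index $\rho$. The copy of a Z-block indexed by $(\sigma,\rho)$ should select the triple whose X-index is $\rho-\sigma$. With a linear equation one could do this by quadratic weights, as in the proof of the untwisting lemma~\cite{Ope26,Li26}. We use geometric weights instead. The X-weights penalize a small X-index, and the Y-weights penalize a small Y-index. In a monotone support these two preferences conflict within each Z-block. The difference $\rho-\sigma$ sets their relative strength, and hence decides which triple wins.

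As in~\cite{DWZ23}, the saving comes from sharing. The weight of a Y-block does not depend on $\sigma$, so the block serves many values of $\sigma$ at once. This option works well for dense supports. The exponent $2\sqrt2-2$ comes from the density at which the two options are equally good.

\subsection{Packing Pairwise Independent Products}

The obvious embedding of $\ang{n,n,n}$ into a convolution uses a box of about $n^3$ points. Only $n^2$ of them serve as variables in each dimension, so there is room for $n$ copies. We use this room by attaching each copy to a different point of a paraboloid and placing a matrix index in the tangent plane at that point. A tangent plane meets the paraboloid only once. Consequently, if two variables of a term come from the same copy, then so does the third, and their matrix indices agree.

This use of convexity goes back to Behrend~\cite{Beh46}, and is closest to Beker's construction~\cite{Bek24} for the skew corners of Pratt~\cite{Pra24}. We combine three cyclic shifts of it, in the manner of Cohn, Kleinberg, Szegedy and Umans~\cite{CKSU05}. The three shifts use the same label, which is what keeps the total size at $n^{3+o(1)}$.

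\section{Preliminaries}\label{sec:prelim}

Logarithms and entropies have base $2$, and $[n]=\{1,\dots,n\}$. The field is arbitrary unless stated otherwise.

\subsection{Tensors and Partitions}

We write $T\ge S$ for restriction and $T\degen S$ for degeneration. The unit tensor is $\ang{r}$, and $\ang{a,b,c}$ is the matrix multiplication tensor. The rank is $R$, and the asymptotic rank, subrank and slice rank are $\aR$, $\aQ$ and $\aSR$. The asymptotic rank is at least every flattening rank, and it does not change under field extension~\cite[Chapter~15]{BCS97}.

A \emph{partitioned tensor} has its variables divided into blocks $X_a$, $Y_b$, $Z_c$. Its \emph{component} $T_{a,b,c}$ is the subtensor on $X_a,Y_b,Z_c$. Its \emph{block support} $\Phi$ is the set of triples with $T_{a,b,c}\ne0$. We use the following standard degeneration. Give each block an integer weight, and suppose that the three weights of every nonzero component have a nonnegative sum. Then $T$ degenerates to the sum of the components of total weight zero.

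\begin{definition}
The support $\Phi$ is \emph{oblique} if it is an antichain in the product of some linear orders on the three index sets. It is \emph{monotone} if there are linear orders for which distinct triples $(a,b,c),(a',b',c)\in\Phi$ always satisfy
\[
(a<a'\text{ and }b>b')\quad\text{or}\quad(a>a'\text{ and }b<b'),
\]
and the same holds with the three coordinates permuted.
\end{definition}

An oblique support is monotone, because two triples with a common coordinate are incomparable exactly in these two cases. In a monotone support, any two coordinates of a triple determine the third. A tensor is oblique if, in some bases, its partition into single variables has an oblique support.

\begin{definition}
Let $T$ have blocks $X_e,Y_e,Z_e$ indexed by one common set. The components $T_{e,e,e}$ are \emph{pairwise independent} if $T_{e,f,g}=0$ whenever exactly two of $e,f,g$ are equal.
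\end{definition}

\subsection{Spectral Points and Untwisting}

A \emph{spectral point} $\phi$ is a nonnegative function on tensors that is additive under $\oplus$, multiplicative under $\otimes$, monotone under restriction, and satisfies $\phi(\ang1)=1$. Define the three inner products
\[
I_X(m)=\sum_{t=1}^m x\,y_t z_t,\qquad I_Y(m)=\sum_{t=1}^m x_t\,y\,z_t,\qquad I_Z(m)=\sum_{t=1}^m x_ty_t\,z .
\]

\begin{theorem}[Strassen~\cite{Str87,Str88}]\label{thm:strassen}
Spectral points are monotone under degeneration, and $\aQ(T)=\min_\phi\phi(T)$. For each spectral point $\phi$ there are $p_X,p_Y,p_Z\in[0,1]$ with $p_X+p_Y+p_Z\ge2$ such that
\[
\phi(I_X(m))=m^{p_X},\qquad\phi(I_Y(m))=m^{p_Y},\qquad\phi(I_Z(m))=m^{p_Z}\qquad\text{for all }m\ge 1.
\]
\end{theorem}

The next result is due to OpenAI~\cite{Ope26}. In this form it appears in~\cite[Theorem~2.8]{Li26} and, explicitly over every field, in~\cite[Lemma~4.6]{ABZ26}.

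\begin{theorem}[Untwisting]\label{thm:untwist}
Let $S=S_1+\dots+S_m$, where the $S_t$ have disjoint Y-variables and disjoint Z-variables but may share X-variables. If $p_X>0$, then $\phi(S)^{1/p_X}\ge\sum_t\phi(S_t)^{1/p_X}$. The same holds with the dimensions permuted.
\end{theorem}

By the power mean inequality, this implies
\begin{equation}\label{eq:untwist}
\phi(S)\;\ge\;m^{p_X-1}\sum_{t=1}^m\phi(S_t).
\end{equation}
Inequality~\eqref{eq:untwist} also holds when $p_X=0$, since $S\ge S_t$ for every $t$.

\subsection{Distributions and Entropy}

For a distribution $\alpha$ on $\Phi$, write $H(\alpha)$ for its entropy and $\alpha_X,\alpha_Y,\alpha_Z$ for its marginals. Let $H^*(\alpha)$ be the largest entropy of a distribution on $\Phi$ with the same marginals. By compactness, $\alpha_N\to\alpha$ implies $\limsup_N H^*(\alpha_N)\le H^*(\alpha)$.

Over a fixed alphabet, sequences of length $N$ have polynomially many empirical distributions, called \emph{types}. There are $2^{NH(\beta)+O(\log N)}$ sequences of type $\beta$. We will use the following upper bound, which holds for every support.

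\begin{theorem}[Tao and Sawin~\cite{TS16}]\label{thm:slice}
If $T$ has support $\Phi$ with respect to its partition into single variables, then $\log\aSR(T)\le\max_\alpha\min\{H(\alpha_X),H(\alpha_Y),H(\alpha_Z)\}$, where $\alpha$ ranges over the distributions on $\Phi$.
\end{theorem}

\section{Separated Tensors}\label{sec:separated}

\begin{definition}
Let $T$ have block support $\Phi$, and let $E\subseteq\Phi$. The \emph{separated tensor} $\Gamma(E)$ is the sum of the components $T_{a,b,c}$ over $(a,b,c)\in E$, where each component keeps its blocks $X_a$ and $Y_b$ but is written on a new, private copy of $Z_c$.
\end{definition}

\begin{lemma}\label{lem:graph}
Suppose that distinct triples of $E$ have distinct pairs $(a,b)$. Suppose that each $a$ occurs in at most $d_X$ triples of $E$ and each $b$ in at most $d_Y$, where $d_X,d_Y$ are positive integers. If $\phi(T_e)\ge v$ for all $e\in E$, then
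\[
\phi(\Gamma(E))\;\ge\;\frac{1}{32}\,|E|\;d_X^{\,p_X-1}\,d_Y^{\,p_Y-1}\;v .
\]
\end{lemma}

\begin{proof}
View $E$ as the edge set of a simple bipartite graph on the X- and Y-blocks. Color each X-block with one of $4d_Y$ colors and each Y-block with one of $4d_X$ colors, independently and uniformly. Call an edge $(a,b)$ \emph{isolated} if no other neighbor of $a$ has the color of $b$, and no other neighbor of $b$ has the color of $a$. Each condition fails with probability at most $1/4$. We may therefore fix a coloring with at least $|E|/2$ isolated edges.

Let $\Gamma_{s,t}$ be the sum of the components whose X-block has color $s$ and whose Y-block has color $t$. Let $m_{s,t}$ be the number of isolated edges among them. An isolated edge shares no block with any other component of $\Gamma_{s,t}$. Zeroing out the private Z-blocks of the other edges leaves a direct sum, so $\phi(\Gamma_{s,t})\ge m_{s,t}\,v$.

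For fixed $s$, the tensors $\Gamma_{s,t}$ have disjoint Y-variables and disjoint Z-variables. By~\eqref{eq:untwist}, their sum $\Gamma_s$ satisfies
\[
\phi(\Gamma_s)\ge(4d_X)^{p_X-1}\sum_t m_{s,t}\,v .
\]
The tensors $\Gamma_s$ have disjoint X-variables and disjoint Z-variables. Applying~\eqref{eq:untwist} with Y as the shared dimension gives
\[
\phi(\Gamma(E))\ge(4d_Y)^{p_Y-1}(4d_X)^{p_X-1}\sum_{s,t}m_{s,t}\,v .
\]
Finally, $\sum_{s,t}m_{s,t}\ge|E|/2$ and $4^{p_X-1}4^{p_Y-1}\ge1/16$.
\end{proof}

\section{Two Hashing Methods}\label{sec:hashing}

Throughout this section, $T$ is a partitioned tensor with monotone block support $\Phi$, and $E\subseteq\Phi$ is the set of triples that we wish to keep.

\subsection{Random Hashing}

\begin{lemma}\label{lem:random}
If every Z-block occurs in at most $D$ triples of $\Phi$, then there is a set $E'\subseteq E$ with $|E'|\ge|E|/2$ such that
\[
T\otimes I_Y(2D)\;\ge\;\Gamma(E').
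\]
\end{lemma}

\begin{proof}
Choose $\chi(a)\in[2D]$ independently and uniformly for each X-block. Let $E'$ consist of the triples $(a,b,c)\in E$ for which no other triple $(a',b',c)\in\Phi$ has $\chi(a')=\chi(a)$. Every other triple with this $c$ has $a'\ne a$. Hence a triple of $E$ lies in $E'$ with probability at least $1/2$, and we may fix $\chi$ with $|E'|\ge|E|/2$.

The tensor $T\otimes I_Y(2D)$ has blocks $X_{a,\sigma}$, $Y_b$ and $Z_{c,\sigma}$, where $\sigma\in[2D]$. Keep $X_{a,\sigma}$ only if $\sigma=\chi(a)$. Keep $Z_{c,\sigma}$ only if $\sigma=\chi(a)$ for some $(a,b,c)\in E'$. One copy of each $X_a$ remains, and each remaining Z-block occurs in exactly one component, namely that of the corresponding triple of $E'$. The result is $\Gamma(E')$.
\end{proof}

\subsection{Hashing by Order}

\begin{lemma}\label{lem:order}
If $T$ has $n$ X-blocks, then
\[
T\otimes I_Y(2n)\otimes I_X(n)\;\degen\;\ang{n}\otimes\Gamma(E).
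\]
\end{lemma}

\begin{proof}
Number the X-blocks $1,\dots,n$ and the Y-blocks $1,\dots,n'$ according to the orders that make $\Phi$ monotone. Index $I_Y(2n)$ by $\sigma\in[2n]$ and $I_X(n)$ by $\rho\in\{n+1,\dots,2n\}$. The tensor on the left has one copy of $T_{a,b,c}$ on the blocks
\[
X_{a,\sigma},\qquad Y_{b,\rho},\qquad Z_{c,\sigma,\rho}
\]
for each $(a,b,c)\in\Phi$ and each pair $(\sigma,\rho)$.

\paragraph{Step 1: Zero out Z-blocks.}
Keep $Z_{c,\sigma,\rho}$ only if $E$ contains a triple $(a^*,b^*,c)$ with $a^*=\rho-\sigma$. There is at most one such triple. We call it the \emph{target} of the block.

\paragraph{Step 2: Assign weights.}
Put $B=2n'+1$, and define the integer weights
\[
w(X_{a,\sigma})=B^{3n-a-\sigma},\qquad
w(Y_{b,\rho})=-2b\,B^{3n-\rho},\qquad
w(Z_{c,\sigma,\rho})=(2b^*-1)\,B^{3n-\rho},
\]
where $(a^*,b^*,c)$ is the target of $Z_{c,\sigma,\rho}$. Since $\sigma=\rho-a^*$, a copy of $T_{a,b,c}$ that uses this Z-block has total weight
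\[
B^{3n-\rho}\,\big(B^{a^*-a}-1+2(b^*-b)\big).
\]
There are three cases.
\begin{itemize}
\item If $a=a^*$, then $b=b^*$ and the weight is zero.
\item If $a>a^*$, then $b<b^*$ by monotonicity. The expression in parentheses exceeds $-1+2>0$.
\item If $a<a^*$, the expression is at least $B-1-2(n'-1)=2>0$.
\end{itemize}
Thus the weights define a degeneration, and each remaining Z-block keeps exactly its target.

\paragraph{Step 3: Identify the result.}
For each $\rho$ and each $(a,b,c)\in E$, the number $\sigma=\rho-a$ lies in $[2n]$. The surviving components are therefore the copies of $T_{a,b,c}$ on
\[
X_{a,\rho-a},\qquad Y_{b,\rho},\qquad Z_{c,\rho-a,\rho},
\]
one for each $\rho$ and each triple of $E$. Each of these three blocks determines $\rho$, so the $n$ values of $\rho$ give a direct sum. For fixed $\rho$, there is one copy of each $X_a$ and each $Y_b$. Distinct triples have distinct pairs $(a,c)$, so they use distinct Z-blocks. Hence every summand is isomorphic to $\Gamma(E)$.
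\end{proof}

\section{The Laser Method for Monotone Supports}\label{sec:laser}

Fix a partitioned tensor $T$ with monotone block support $\Phi$, a distribution $\alpha$ on $\Phi$, and a spectral point $\phi$. Abbreviate $H=H(\alpha)$, $H^*=H^*(\alpha)$ and $H_X=H(\alpha_X)$, and similarly $H_Y$ and $H_Z$. Define
\[
s=H-H_X,\qquad \nu=\sum_{e\in\Phi}\alpha(e)\log\phi(T_e),\qquad \Lambda=\log\phi(T)-\nu .
\]
These quantities are finite, because every nonzero tensor restricts to $\ang1$. Our task is to bound $\Lambda$ from below.

\subsection{Algorithm Description}

\paragraph{Step 1: Fix the marginal types.}
Choose types $\alpha_N$ on $\Phi$ of length $N$ with $\alpha_N\to\alpha$. In $T^{\otimes N}$, zero out every block whose type differs from the corresponding marginal of $\alpha_N$. Call the result $\T$ and its block support $\Phi_N$. Let $E_N\subseteq\Phi_N$ consist of the triples of joint type $\alpha_N$.

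\paragraph{Step 2: Order the blocks.}
Order the blocks of $\T$ lexicographically in each dimension. This makes $\Phi_N$ monotone. Indeed, take two distinct triples with the same Z-sequence, and look at the first position where they differ. At this position they are distinct elements of $\Phi$ with the same Z-index. Their X- and Y-indices therefore both differ there, in opposite directions, and this position decides both lexicographic comparisons. The other two dimensions are treated in the same way.

\paragraph{Step 3: Hash and untwist.}
Apply either Lemma~\ref{lem:random} or Lemma~\ref{lem:order} to $\T$ and $E_N$. Bound the resulting separated tensor by Lemma~\ref{lem:graph}.

\subsection{Analysis}

\begin{lemma}\label{lem:two}
For every distribution $\alpha$ on a monotone support,
\begin{align}
\Lambda&\ge H_Y-(1-p_X)\,s+p_Y(H_Z-H_Y)-p_Y(H^*-H),\label{eq:A}\\
\Lambda&\ge(1-p_X)H_X+(1-p_Y)H_Y+(p_X+p_Y-1)\,s.\label{eq:B}
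\end{align}
\end{lemma}

\begin{proof}
Let $N_X,N_Y,N_Z$ be the numbers of blocks of $\T$. Counting by types gives
\[
N_X=2^{NH_X+o(N)},\qquad |E_N|=2^{NH+o(N)},\qquad |\Phi_N|\le2^{NH^*+o(N)},
\]
with similar formulas for $N_Y$ and $N_Z$. Permutations of the $N$ positions preserve $E_N$ and $\Phi_N$, and they act transitively on the blocks of each dimension. Consequently, every X-block lies in exactly $d_X$ triples of $E_N$, every Y-block in exactly $d_Y$ triples of $E_N$, and every Z-block in exactly $D$ triples of $\Phi_N$, where
\[
d_X=\frac{|E_N|}{N_X},\qquad d_Y=\frac{|E_N|}{N_Y},\qquad D=\frac{|\Phi_N|}{N_Z}.
\]
Each component indexed by $E_N$ has $\phi$-value $2^{N\nu+o(N)}$. By Lemma~\ref{lem:graph}, every $E'\subseteq E_N$ with $|E'|\ge|E_N|/2$ satisfies $\phi(\Gamma(E'))\ge2^{N(G+\nu)-o(N)}$, where
\begin{align*}
G&=H-(1-p_X)(H-H_X)-(1-p_Y)(H-H_Y)\\
&=(1-p_X)H_X+(1-p_Y)H_Y+(p_X+p_Y-1)H .
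\end{align*}

Lemma~\ref{lem:random} gives $\phi(T)^N(2D)^{p_Y}\ge\phi(\Gamma(E'))$ for one such $E'$. Letting $N\to\infty$, we get
\[
\Lambda\ge G-p_Y(H^*-H_Z).
\]
With the first expression for $G$, this is~\eqref{eq:A}.

Lemma~\ref{lem:order} gives $\phi(T)^N(2N_X)^{p_Y}N_X^{p_X}\ge N_X\,\phi(\Gamma(E_N))$. Letting $N\to\infty$, we get
\[
\Lambda\ge G-(p_X+p_Y-1)H_X .
\]
With the second expression for $G$, this is~\eqref{eq:B}.
\end{proof}

\begin{remark}
The quantity $H^*-H$ is the usual hash loss. It does not appear in~\eqref{eq:B}, because the cost of hashing by order does not depend on the number of unwanted triples.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:laser}]
By assumption $H^*=H$. The hypotheses are symmetric in the three dimensions. We may therefore name them so that $p:=p_X$ is the largest of $p_X,p_Y,p_Z$, and then name the other two so that $H_Y\le H_Z$. Theorem~\ref{thm:strassen} gives
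\[
\tfrac23\le p\le1,\qquad 0\le p+p_Y-1\le2p-1 .
\]
All marginal entropies are at least $h$, so Lemma~\ref{lem:two} implies
\begin{equation}\label{eq:simple}
\Lambda\ge h-(1-p)\,s,\qquad \Lambda\ge h-(p+p_Y-1)(h-s).
\end{equation}
If $s\ge h$, the second inequality gives $\Lambda\ge h$. Otherwise it gives $\Lambda\ge h-(2p-1)(h-s)$. Take $(1-p)/p$ times this bound and add $(2p-1)/p$ times the first inequality in~\eqref{eq:simple}. The two coefficients are nonnegative and sum to $1$, and the terms involving $s$ cancel. We obtain
\[
\Lambda\;\ge\;h-\frac{(1-p)(2p-1)}{p}\,h\;=\;\Big(2p+\frac1p-2\Big)h\;\ge\;(2\sqrt2-2)\,h,
\]
where the last step is the arithmetic--geometric mean inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subrank}]
We may assume $T\ne0$. Partition $T$ into single variables in the given bases, so that every component is isomorphic to $\ang1$. Choose a distribution that maximizes the least marginal entropy $h$. Replace it by a distribution of maximum entropy with the same marginals, which does not change $h$. Theorem~\ref{thm:laser} gives $\phi(T)\ge2^{(2\sqrt2-2)h}$ for every spectral point. By Theorems~\ref{thm:strassen} and~\ref{thm:slice},
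\[
\aQ(T)\ge2^{(2\sqrt2-2)h}\ge\aSR(T)^{2\sqrt2-2}.\qedhere
\]
\end{proof}

\section{Pairwise Independent Matrix Products}\label{sec:packing}

\subsection{Construction}

Fix integers $m\ge1$ and $M\ge2$, and let $J=\{0,\dots,M-1\}^m$. The set $J$ will index the copies, and also the rows and columns within each copy. For $e,u\in\Z^m$, define two vectors in $\Z^{m+1}$:
\[
P(e)=(e,\;\|e\|^2),\qquad L_e(u)=(u,\;2\,e\cdot u).
\]
Here $P(e)$ lies on a paraboloid, and the linear map $L_e$ parametrizes the tangent directions at that point.

\begin{claim}\label{claim:tangent}
If $P(f)=P(e)+L_e(u)$, then $u=0$ and $f=e$.
\end{claim}

\begin{proof}
The first $m$ coordinates give $f=e+u$. The last gives $\|e+u\|^2=\|e\|^2+2\,e\cdot u$, so $\|u\|^2=0$.
\end{proof}

For $e,f,g,i,j,k\in J$, define the following points of $(\Z^{m+1})^3$:
\begin{align*}
\xi(e,i,j)&=\big(\,L_e(i)-P(e),\;\;-L_e(j),\;\;P(e)\,\big),\\
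\eta(f,j,k)&=\big(\,P(f),\;\;L_f(j)-P(f),\;\;-L_f(k)\,\big),\\
\zeta(g,k,i)&=\big(\,-L_g(i),\;\;P(g),\;\;L_g(k)-P(g)\,\big).
\end{align*}
Let $T$ be the sum of all monomials $x_{e,i,j}\;y_{f,j',k}\;z_{g,k',i'}$ for which
\begin{equation}\label{eq:sum}
\xi(e,i,j)+\eta(f,j',k)+\zeta(g,k',i')=0.
\end{equation}
Partition the variables of each dimension according to their first index.

\subsection{Analysis}

\begin{lemma}\label{lem:pairwise}
The components $T_{e,e,e}$ are pairwise independent copies of $\ang{|J|,|J|,|J|}$.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:sum} consists of the three equations
\begin{align*}
P(f)&=P(e)+L_g(i')-L_e(i),\\
P(g)&=P(f)+L_e(j)-L_f(j'),\\
P(e)&=P(g)+L_f(k)-L_g(k').
\end{align*}
Apply Claim~\ref{claim:tangent}. If $g=e$, the first equation forces $f=e$ and $i'=i$. If $e=f$, the second forces $g=f$ and $j'=j$. If $f=g$, the third forces $e=g$ and $k'=k$. Hence no term has exactly two equal labels.

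When $e=f=g$, the same implications show that~\eqref{eq:sum} requires $i'=i$, $j'=j$ and $k'=k$. Conversely, these equalities satisfy all three equations. Therefore
\[
T_{e,e,e}=\sum_{i,j,k\in J}x_{e,i,j}\,y_{e,j,k}\,z_{e,k,i}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rank}
Over an infinite field, $R(T)\le\big((4M)^m\cdot6mM^2\big)^3$.
\end{lemma}

\begin{proof}
Let $S$ be an interval of $q$ consecutive integers, and choose distinct nonzero field elements $\theta_1,\dots,\theta_q$. The matrix $(\theta_r^{\,t})_{r\in[q],\,t\in S}$ is a Vandermonde matrix with rescaled rows, so it is invertible. Thus there are scalars $c_r$ with
\[
\mathbf 1[t=0]=\sum_{r=1}^qc_r\,\theta_r^{\,t}\qquad\text{for all }t\in S.
\]
Apply this identity to each of the $3(m+1)$ integer coordinates of the left side of~\eqref{eq:sum}, and multiply the resulting identities. Every term of the expanded product is a function of $(e,i,j)$, times a function of $(f,j',k)$, times a function of $(g,k',i')$. So $R(T)$ is at most the product of the lengths of the intervals.

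Consider one of the three copies of $\Z^{m+1}$. Each of its first $m$ coordinates has absolute value at most $2(M-1)$, and so ranges over an interval of at most $4M$ integers. Its last coordinate has absolute value at most $3m(M-1)^2$, and so ranges over an interval of at most $6mM^2$ integers. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Take $m=\lceil\sqrt{\log n}\,\rceil$ and $M=2^m$. Then $|J|=2^{m^2}$ lies between $n$ and $n\cdot2^{O(\sqrt{\log n})}$. Lemma~\ref{lem:rank} gives
\[
R(T)\le|J|^3\,(6m\cdot16^m)^3=n^3\cdot2^{O(\sqrt{\log n})}.
\]
Choose a subset of $J$ of size $n$, and zero out each variable that has an index outside it. By Lemma~\ref{lem:pairwise}, this leaves $n$ pairwise independent copies of $\ang{n,n,n}$. Over a finite field, the bound on $\aR(T)$ follows by passing to an infinite extension.
\end{proof}

\subsection{Consequences for the Hash Loss}

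\begin{lemma}\label{lem:flatten}
If $T$ contains pairwise independent components $T_{e,e,e}\cong\ang{a_e,b_e,c_e}$, then $\aR(T)\ge\sum_e(a_eb_ec_e)^{2/3}$.
\end{lemma}

\begin{proof}
Flatten $T$ to a matrix whose rows are the X-variables and whose columns are the pairs of a Y-variable and a Z-variable. Keep only the columns in $\bigcup_eY_e\times Z_e$. By pairwise independence, the columns in $Y_e\times Z_e$ vanish outside the rows $X_e$. The remaining matrix is therefore block diagonal, and its rank is $\sum_ea_eb_e$. The other two flattenings give $\sum_eb_ec_e$ and $\sum_ec_ea_e$. Averaging the three lower bounds, we get
\[
\aR(T)\ge\sum_e\frac{a_eb_e+b_ec_e+c_ea_e}{3}\ge\sum_e(a_eb_ec_e)^{2/3}.\qedhere
\]
\end{proof}

In particular, $n$ pairwise independent copies of $\ang{n,n,n}$ require rank at least $n^3$.

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
The tensor of Theorem~\ref{thm:packing} has $K=n$ diagonal components and at most $n^3$ other components. We may therefore take $D=n^2$ in~\eqref{eq:loss}. If $\gamma$ is valid, then
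\[
n^{3+o(1)}\ge n^{1+\omega-2\gamma}/C
\]
as $n\to\infty$. Hence $\gamma\ge(\omega-2)/2$.

Since $\omega\ge2$, this also shows that (b) implies (a). Lemma~\ref{lem:flatten} shows that (a) implies (c). Finally, (c) implies (b) with $C=1$.
\end{proof}

\paragraph{Discussion.}
In Theorem~\ref{thm:laser}, random hashing leaves some copies of the X-blocks unused, while hashing by order leaves some copies of the Z-blocks unused. These are combination losses in the sense of~\cite{DWZ23}, and recovering them is a natural route toward $\aQ=\aSR$ for oblique tensors. For the hash loss, Corollary~\ref{cor:loss} shows that, unless $\omega=2$, any proof that removes it for tight partitions must use more of the linear equation than the pairwise independence it implies.

\end{document}
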